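# Zero-sum Polymatrix Markov Games with Arbitrary Transitions: Near-Collapse and Approximation Schemes for Nash Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kalogiannis and Panageas (2023) proved that approximate Nash equilibria of zero-sum polymatrix Markov games are efficiently computable if one player controls the transition at each state. Park, Zhang and Ozdaglar (2023) extended this to transitions that are additive in the players' actions. We remove all assumptions on the transitions. For $n$ players, $m$ actions, $S$ states, and fixed horizon and accuracy, we compute an approximate Markov Nash equilibrium in randomized time $\mathrm{poly}(n,m,S)\cdot\exp(O(\kappa\log(\kappa+2)\log^2 m))$. Here $\kappa\le\log S$ bounds the Shannon capacity of the non-additive part of the transitions. The earlier settings have $\kappa=0$, and there the algorithm is polynomial in all parameters. Lower bounds show that the dependence on $m$ and on $\kappa$ is nearly optimal. The proof replaces equilibrium collapse, which fails here, by a *near-collapse* theorem: the marginals of any coarse-correlated equilibrium of the reward game can be turned into an approximate Nash equilibrium by a correction whose total size is independent of $n$ and $m$.

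## 1 Introduction

Markov games (Shapley, 1953) model agents whose actions determine both their rewards and the evolution of a shared environment. Finding their Nash equilibria (NE) is hard even without dynamics. It is PPAD-hard at constant accuracy for players with two actions who interact in pairs (Rubinstein, 2015). Efficient algorithms therefore need structure.

Zero-sum polymatrix games have such structure. The marginals of any coarse-correlated equilibrium (CCE) form a NE, and a NE can be found by linear programming (Cai et al., 2016). Kalogiannis and Panageas (2023) carried this *equilibrium collapse*, and with it efficient computation, to Markov games with a switching controller. They also showed that two controllers can destroy the collapse, and asked whether efficient algorithms exist without switching control. Park et al. (2023) handled additive transitions. They proved that, with three or more players, no other transitions keep the stage games polymatrix for all continuation values. This leaves the following question.

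> *Can Nash equilibria of many-player zero-sum polymatrix Markov games be approximated efficiently when the next state depends arbitrarily on the joint action?* $\quad(\star)$

**Our results.** We give an algorithm that needs only samples from the transitions and is polynomial in the number of players (Theorem 3.3). For fixed horizon $H$ and accuracy $\epsilon$, its running time is as follows. The *branching* is the largest number of possible successors of a state.

| Transitions | Actions | Running time |
|---|---|---|
| switching control or additive (known) | any $m$ | polynomial, also in $H$ and $1/\epsilon$ |
| arbitrary, bounded branching | fixed $m$ | $\mathrm{poly}(n,S)$ |
| arbitrary, bounded branching | any $m$ | $\mathrm{poly}(n,S)\cdot m^{O(\log m)}$ |
| arbitrary | fixed $m$ | $\mathrm{poly}(n)\cdot S^{O(\log\log S)}$ |
| arbitrary | any $m$ | $\mathrm{poly}(n)\cdot S^{O(\log^2 m\,\log\log S)}$ |

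For the last four rows, the only earlier method we know applies a general $n$-player algorithm at each state and takes time exponential in $n$.

The algorithm rests on a structural result (Theorem 3.1 and Corollary 3.1). Choose any CCE of the immediate rewards at each state. Then some $\epsilon$-NE of the Markov game differs from its marginals by $O(H^6\epsilon^{-3}\log S)$ at each state, in total variation *summed over all players*.

Our algorithm is not polynomial in all parameters at once, and under standard assumptions no algorithm is (Theorem 3.4). In particular, $m^{O(\log m)}$ is essentially optimal already with two states.

**Technical overview.** Backward induction produces stage games that are the sum of a zero-sum polymatrix game and a payoff determined by the next state. We solve the first part, obtaining a profile $q$. We then charge each player a small fee for leaving $q$. At an equilibrium with fees, the polymatrix gains from leaving $q$ sum to at most zero, so the fees must be paid for by influence on the next state. The total influence is bounded by $\kappa$. This proves near-collapse.

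Consequently, samples from $q$ can stand in for samples from the unknown equilibrium, at a cost in probability that does not depend on $n$. A first batch of samples identifies the influential players. Their deviations spread through the network, but we show that they decay geometrically. A second batch supplies the strategies of the few affected players.

### 1.1 Importance of jointly controlled transitions

An additive transition amounts to picking one player at random and letting that player steer. This excludes many simple dynamics. A proposal may pass when a majority supports it, a link may fail when its total load exceeds a threshold, and a prey may be caught when two hunters choose the same location. These rules are not additive, and they may involve every player. Yet each has only two outcomes, so $\kappa\le\log 2$ whatever the number of players and states.

### 1.2 Related work

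The closest works are Kalogiannis and Panageas (2023) and Park et al. (2023). Ma (2026) gives last-iterate policy dynamics for the model of Park et al., again with additive transitions. Kearns and Mansour (2002) compute equilibria of large games in which every player has a small influence on a summary statistic. We make no such assumption.

Several of our tools come from earlier work. Fudenberg et al. (1998) and Al-Najjar and Smorodinsky (2000) showed that few noisy players can be pivotal for a common outcome. Sugaya and Wolitzky (2026) formulate this through channel capacity, to show that play in large repeated games is approximately myopic. Lemma 3.2 is a version of that principle. The antisymmetry in Lemma 3.1(i) is a standard property of zero-sum polymatrix games (Cai and Daskalakis, 2011; Cai et al., 2016). Sampling from an equilibrium goes back to Althöfer (1994) and Lipton et al. (2003). Lemma A.1 is a variance-sensitive form of an inequality of Babichenko et al. (2017). Our lower bounds are short reductions from Rubinstein (2015, 2016), using the familiar device of a dummy player.

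## 2 Preliminaries

**Notation.** Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $\operatorname{osc}\phi=\max\phi-\min\phi$ and $\|d\|=\frac12\|d\|_1$. An action is identified with its point mass, and a mixed profile with its product distribution. Functions of actions are extended multilinearly to real vectors. If $d$ is a difference of two probability vectors, then $|\phi(d)|\le\|d\|\operatorname{osc}\phi$.

Running times suppress a polynomial in the bit length of the input. Drawing from an explicit rational distribution counts as one step.

### 2.1 Markov games

A finite-horizon Markov game consists of:

- $n\ge2$ players, with action sets $\mathcal A_k$ of size at most $m$, where $m\ge2$, and joint action set $\mathcal A=\prod_k\mathcal A_k$;
- a horizon $H$ and a set $\mathcal S$ of $S$ states;
- transition kernels $\mathbb P_h:\mathcal S\times\mathcal A\to\Delta(\mathcal S)$;
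- rewards $r_{k,h}:\mathcal S\times\mathcal A\to[-1,1]$.

As in Kalogiannis and Panageas (2023), the bound $[-1,1]$ applies to a player's total reward in one step.

**Policies and value functions.** A Markov product policy $\pi$ specifies $\pi_{k,h}(s)\in\Delta(\mathcal A_k)$ for all $k,h,s$. We write $V^\pi_{k,h}(s)$ for player $k$'s expected total reward from state $s$ at step $h$. Its maximum over player $k$'s own policies is $V^{\dagger,\pi_{-k}}_{k,h}(s)$. A deviating player faces a Markov decision process, so history-dependent deviations do not increase this maximum.

**Definition 2.1 (NE).** A Markov product policy $\pi$ is an $\epsilon$-NE if $V^{\dagger,\pi_{-k}}_{k,h}(s)\le V^\pi_{k,h}(s)+\epsilon$ for all $k,h,s$.

In a normal-form game $u$, a distribution $\sigma\in\Delta(\mathcal A)$ is an $\epsilon$-CCE if $u_k(b,\sigma_{-k})\le u_k(\sigma)+\epsilon$ for all $k$ and $b\in\mathcal A_k$. If it is also a product distribution, it is an $\epsilon$-NE.

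### 2.2 Our setting

A normal-form game $g$ is *zero-sum polymatrix* if, for all $a\in\mathcal A$,
$$g_k(a)=\sum_{j\ne k}g_{kj}(a_k,a_j)\quad\text{for every }k,\qquad \sum_k g_k(a)=0 .$$
We put $g_{kj}=0$ for players that are not adjacent.

**Assumption 1 (Zero-sum polymatrix rewards).** For all $h$ and $s$, the reward game $(r_{k,h}(s,\cdot))_k$ is zero-sum polymatrix, and its edge payoffs are given explicitly.

This is our only assumption on the game. The transitions enter the running time through one parameter. The *capacity* of a kernel $W:\mathcal A\to\Delta(\mathcal S)$ is the maximum, over distributions of $a$, of the mutual information $I(a;s')$, where $s'\sim W(\cdot|a)$.

**Definition 2.2 (Joint-control capacity).** The game is *given with joint-control capacity $\kappa$* if each transition is presented as
$$\mathbb P_h(\cdot|s,a)=\alpha_0W(\cdot|a)+\sum_{j\in[n]}\alpha_jP_j(\cdot|a_j).\tag{1}$$
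The probability vector $\alpha$ and the kernels $P_j$ are explicit. The kernel $W$ has capacity at most $\kappa$ and can be sampled at any joint action. All of these may depend on $(h,s)$.

**Remark 1.** Every game whose transitions can be sampled has this form, with $\alpha_0=1$ and $\kappa$ equal to the logarithm of the branching. So we always take $\kappa\le\log S$. Additive transitions, including switching control, have $\alpha_0=0$. For them we take $W$ constant and $\kappa=0$.

**Definition 2.3 (Stage game).** A *$\kappa$-stage game* has payoffs $u_k=g_k+f_k$, where:

- $g$ is zero-sum polymatrix and $\operatorname{osc}g_k\le1$;
- $f_k(a)=\sum_{s'}W(s'|a)v_k(s')$, where $W$ has capacity at most $\kappa$ and $\operatorname{osc}v_k\le1$.

The functions $g$ and $v$ are known, and $W$ can be sampled. For a mixed profile $x$, we write $G^x_k(b)=f_k(b,x_{-k})$.

## 3 Main results

We first prove near-collapse for one stage and then turn it into an algorithm for finite-horizon games. Lower bounds and discounted games follow.

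### 3.1 Warm-up: near-collapse in a single stage

We need one lemma for each part of a stage game. Both are proved in Appendix A.1. Define the coupling of players $k\neq j$ by
$$c_{kj}=\max_{a,a'\in\mathcal A_k,\ b,b'\in\mathcal A_j}\big|g_{kj}(a,b)-g_{kj}(a',b)-g_{kj}(a,b')+g_{kj}(a',b')\big| .$$

**Lemma 3.1 (Polymatrix part).** For each $k$, let $d_k$ be a difference of two elements of $\Delta(\mathcal A_k)$. Then:

(i) $g_{kj}(d_k,d_j)=-g_{jk}(d_j,d_k)$;

(ii) $|g_{kj}(d_k,d_j)|\le c_{kj}\|d_k\|\|d_j\|$, and moreover $c_{kj}=c_{jk}$ and $\sum_{j\ne k}c_{kj}\le m$;

(iii) $\sum_{k\ne j}|g_{kj}(d_k,d_j)|\le2\|d_j\|$ for every $j$.

**Lemma 3.2 (Few players are influential).** Every mixed profile $x$ satisfies
$$\sum_k\operatorname{Var}_{b\sim x_k}G^x_k(b)\le\kappa/2 .$$
If all entries of $x_k$ are at least $\rho>0$ for each $k$ in a set $U$, then $\sum_{k\in U}(\operatorname{osc}G_k^x)^2\le\kappa/\rho$.

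The next lemma constructs the equilibrium with fees.

**Lemma 3.3 (Anchored equilibrium).** Let $\eta\in(0,\frac12]$, let $X_k\subseteq\Delta(\mathcal A_k)$ be compact and convex, and let $q\in\prod_kX_k$. Put
$$\beta=\sum_k\max_{y\in X_k}\big(g_k(y,q_{-k})-g_k(q)\big).$$
There is $z\in\prod_kX_k$ such that $x_k=(1-\eta)z_k+\eta q_k$ and $d_k=x_k-q_k$ satisfy:

(a) $u_k(y,x_{-k})\le u_k(x)+3\eta$ for all $k$ and $y\in X_k$;

(b) $\eta\|d_k\|\le g_k(d_k,q_{-k})+\sum_{j\ne k}g_{kj}(d_k,d_j)+G^x_k(d_k)$ for all $k$;

(c) $\sum_k\|d_k\|\le\kappa/\eta^3+2\beta/\eta$.

**Proof.** Let player $k$ choose $x_k\in(1-\eta)X_k+\eta q_k$ and receive $u_k(x)-\eta\|x_k-q_k\|$. The strategy sets are compact and convex. Each payoff is continuous, and concave in the player's own strategy. Such a game has an equilibrium $x$ (Rosen, 1965).

For (a), consider the deviation $(1-\eta)y+\eta q_k$. Its fee is at most $\eta$. Since $\operatorname{osc}u_k\le2$, its payoff under $u_k$ is within $2\eta$ of that of $y$.

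For (b), the deviation $q_k$ is feasible and has no fee. Hence $\eta\|d_k\|\le u_k(d_k,x_{-k})$. Substituting $x_j=q_j+d_j$ in the polymatrix part gives (b).

For (c), write $\nu_k=\operatorname{Var}_{x_k}G_k^x$. Since $x_k\ge\eta q_k$, we have $|d_k(b)|\le\max\{x_k(b),q_k(b)\}\le x_k(b)/\eta$. By Cauchy–Schwarz and the AM–GM inequality,
$$G^x_k(d_k)=\sum_bd_k(b)\big(G^x_k(b)-f_k(x)\big)\le\sqrt{2\|d_k\|\,\nu_k/\eta}\le\frac\eta2\|d_k\|+\frac{\nu_k}{\eta^2}.$$
Now sum (b) over $k$. The first terms total at most $\beta$, because $x_k\in X_k$. The second terms cancel by Lemma 3.1(i). Lemma 3.2 then gives
$$\frac\eta2\sum_k\|d_k\|\le\beta+\frac{\kappa}{2\eta^2}.\qquad\blacksquare$$

**Theorem 3.1 (Near-collapse).** Let $u=g+f$ be a $\kappa$-stage game, and let $q$ be the profile of marginals of a $\zeta$-CCE of $g$. For every $\epsilon\in(0,1]$, the game $u$ has an $\epsilon$-NE $x$ with
$$\sum_{k}\|x_k-q_k\|\le\frac{27\kappa}{\epsilon^3}+\frac{6n\zeta}{\epsilon}.$$

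**Proof.** Let $\sigma$ be the CCE. Apply Lemma 3.3 with $X_k=\Delta(\mathcal A_k)$ and $\eta=\epsilon/3$. The polymatrix structure gives $g_k(b,q_{-k})=g_k(b,\sigma_{-k})\le g_k(\sigma)+\zeta$. Since $\sum_kg_k(\sigma)=\sum_kg_k(q)=0$, we obtain $\beta\le n\zeta$. $\blacksquare$

If $\kappa=\zeta=0$, then $x=q$ for every $\epsilon$. This is the exact collapse of Cai et al. (2016).

### 3.2 Computing Nash equilibria in finite-horizon games

An approximate equilibrium can also be found at a cost governed by $\kappa$. The following theorem is proved in Appendix A.2.

**Theorem 3.2 (Solving a stage game).** Let $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$. A randomized algorithm finds an $\epsilon$-NE of a $\kappa$-stage game with probability at least $1-\delta$. Counting each sample of $W$ and each evaluation of $v_k$ as one step, it runs in time
$$\mathrm{poly}\big(n,m,\tfrac1\epsilon,\log\tfrac1\delta\big)\cdot\exp\Big(O\Big(\frac{\kappa}{\epsilon^6}\,\log\frac{\kappa+2}{\epsilon}\,\log^2\frac m\epsilon\Big)\Big).$$

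Backward induction now gives our main result.

**Theorem 3.3 (Computing a NE under arbitrary transitions).** Consider a Markov game that satisfies Assumption 1 and is given with joint-control capacity $\kappa\le\log S$. For $\epsilon\in(0,1]$ and $\delta\in(0,\frac12]$, an $\epsilon$-NE can be computed with probability at least $1-\delta$ in time
$$\mathrm{poly}\big(n,m,S,H,\tfrac1\epsilon,\log\tfrac1\delta\big)\cdot\exp\Big(O\Big(\frac{\kappa H^{12}}{\epsilon^6}\,\log\frac{(\kappa+2)H}{\epsilon}\,\log^2\frac{mH}\epsilon\Big)\Big).$$
The degree of the polynomial and the implied constant are absolute.

**Proof.** Set $\epsilon'=\epsilon/(4H^2)$ and $\xi=\epsilon/(4H)$. Starting from $w_{k,H+1}=0$, we construct value estimates satisfying
$$\sum_kw_{k,h}(s)=0,\qquad|w_{k,h}(s)|\le H-h+1.\tag{2}$$

Given the estimates for step $h+1$, define at state $s$
$$Q_k(a)=r_{k,h}(s,a)+\sum_{s'}\mathbb P_h(s'|s,a)\,w_{k,h+1}(s').$$
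Then $Q/(2H)$ is a $\kappa$-stage game. Indeed, using (1), take
$$g_k(a)=\frac1{2H}\Big(r_{k,h}(s,a)+\sum_{j\in[n]}\alpha_j\sum_{s'}P_j(s'|a_j)\,w_{k,h+1}(s')\Big),\qquad v_k=\frac{\alpha_0\,w_{k,h+1}}{2H}.$$
Each term added to the reward depends on a single action, so $g$ is polymatrix. By (2), $g$ is zero-sum and $|g_k|,|v_k|\le\frac12$.

Let $\pi_h(s)$ be an $\epsilon'$-NE of this game, computed by Theorem 3.2. Next, draw independent pairs $a\sim\pi_h(s)$, $s'\sim\mathbb P_h(\cdot|s,a)$. Let $w_{k,h}(s)$ be the average of $r_{k,h}(s,a)+w_{k,h+1}(s')$ over these pairs. We use the same pairs for all players, so (2) is preserved. By Hoeffding's inequality, polynomially many pairs ensure
$$|w_{k,h}(s)-Q_k(\pi_h(s))|\le\xi\quad\text{for all }k.$$
Each of these two computations is allowed failure probability $\delta/(2HS)$.

Suppose that no computation fails. At every $(h,s)$ we then have
$$Q_k(\pi_h(s))\ge w_{k,h}(s)-\xi,\qquad\max_bQ_k(b,\pi_{-k,h}(s))\le w_{k,h}(s)+\xi+2H\epsilon'.$$
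Backward induction on the Bellman equations yields
$$V^\pi_{k,h}\ge w_{k,h}-(H-h+1)\xi,\qquad V^{\dagger,\pi_{-k}}_{k,h}\le w_{k,h}+(H-h+1)(\xi+2H\epsilon').$$
Every deviation therefore gains at most
$$2H\xi+2H^2\epsilon',\tag{3}$$
which equals $\epsilon$. The running time follows from the $HS$ calls to Theorem 3.2. $\blacksquare$

When $\kappa=0$ the exponential factor disappears. We thus recover polynomial-time computation for switching control (Kalogiannis and Panageas, 2023) and for additive transitions (Park et al., 2023). The other rows of the table in Section 1 follow from Remark 1.

The same induction extends near-collapse to Markov games.

**Corollary 3.1 (Near-collapse, finite horizon).** Let Assumption 1 hold, with arbitrary transitions. For each $(h,s)$, let $q_h(s)$ be the marginals of any CCE of the reward game at $(h,s)$. For every $\epsilon\in(0,1]$ there is an $\epsilon$-NE $\pi$ such that
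$$\sum_k\|\pi_{k,h}(s)-q_{k,h}(s)\|\le\frac{216\,H^6\log S}{\epsilon^3}\qquad\text{for all }h,s.$$

**Proof.** Repeat the preceding induction with $\alpha_0=1$, $\kappa=\log S$ and exact values $w_{k,h}(s)=Q_k(\pi_h(s))$. Now $g$ is the scaled reward game. Choose $\pi_h(s)$ by Theorem 3.1, with $\zeta=0$ and accuracy $\epsilon'=\epsilon/(2H^2)$. Then apply (3) with $\xi=0$. $\blacksquare$

### 3.3 No fully polynomial algorithm under joint control

We use three known results. Each holds for some absolute constant $\epsilon_0>0$.

- **(R1)** Assume the Exponential Time Hypothesis (ETH) for PPAD, namely that End-of-a-Line instances of size $\ell$ require time $2^{\tilde\Omega(\ell)}$. Then finding an $\epsilon_0$-NE of an $m\times m$ bimatrix game with payoffs in $[0,1]$ requires time $m^{\log^{1-o(1)}m}$ (Rubinstein, 2016, Theorem 1.2).
- **(R2)** Finding an $\epsilon_0$-NE of a two-action polymatrix game of degree at most three, with edge payoffs in $[0,1]$, is PPAD-hard (Rubinstein, 2015).
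- **(R3)** A randomized algorithm needs $2^{\Omega(n)}$ payoff queries to find an $\epsilon_0$-NE of an $n$-player two-action game with payoffs in $[0,1]$ (Rubinstein, 2016, Corollary 1.9).

For comparison with randomized algorithms, the complexity hypotheses are understood in their randomized form.

**Theorem 3.4 (Lower bounds).** The following hold for games that satisfy Assumption 1 and for their stage games.

1. Under ETH for PPAD, finding an $\epsilon$-NE for some constant $\epsilon$ requires time $m^{\log^{1-o(1)}m}$, even if $n=3$ and $S=H=2$.
2. If $m=S=2$, finding an $\epsilon$-NE is PPAD-hard for constant $\epsilon$ and $H=O(n)$. It is also PPAD-hard for $H=2$ and $1/\epsilon=O(n)$.
3. For some constant $\epsilon$, finding an $\epsilon$-NE of a $\kappa$-stage game requires $e^{\Omega(\kappa)}$ samples, even if $m=2$ and $n=O(\kappa)$.

**Proof.** (1) Let $(M_1,M_2)$ be a bimatrix game, and add a third player with one action. At step 1, players 1 and 2 receive $(M_1-M_2)/4$ and $(M_2-M_1)/4$, and player 3 receives zero. The game moves to a good state with probability $(M_1+M_2)/2$ and to a bad state otherwise. At step 2, the rewards are $(\frac12,\frac12,-1)$ in the good state and zero in the bad state. The expected total rewards of players 1 and 2 are $M_1/2$ and $M_2/2$. Now apply (R1).

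(2) Let $(M_{kj})$ be an instance of (R2) with edge set $\mathcal E$. Fix $H$ with $2\le H\le|\mathcal E|+1$, and put $\lambda=(H-1)/|\mathcal E|$. At step 1, player $k$ receives $\frac\lambda6\sum_{j\sim k}(M_{kj}-M_{jk})$. The game moves to the good state with probability
$$\frac1{2|\mathcal E|}\sum_{\{i,j\}\in\mathcal E}(M_{ij}+M_{ji}),$$
and to the bad state otherwise. After step 1 both states are absorbing. In the good state, each original player receives $\frac13$ per step from a one-action partner of its own. The bad state pays nothing.

Player $k$'s expected total reward is $\frac\lambda3\sum_{j\sim k}M_{kj}$, plus terms that do not involve $a_k$. So a $(\lambda\epsilon_0/3)$-NE solves the instance. Take $H=|\mathcal E|+1$ for the first claim and $H=2$ for the second.

(3) Given a game $u$ as in (R3), let $g=0$. Let $W(\cdot|a)$ output $s'\in\{0,1\}^n$, with independent coordinates of means $u_k(a)$, and put $v_k(s')=s'_k$. This is a stage game with payoffs $u$ and $\kappa=n\log2$. Each sample can be simulated with $n$ payoff queries. $\blacksquare$

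Parts 1 and 2 have $\kappa\le\log2$. So the factor $\log^2m$ in the exponent is essentially tight, and the dependence on $H$ or $1/\epsilon$ cannot be made polynomial. By part 3, for fixed $m$ and $\epsilon$, the exponent in Theorem 3.2 is optimal up to a factor $\log\kappa$.

### 3.4 Computing Nash equilibria in infinite-horizon games

Suppose now that rewards and transitions do not depend on time, and that rewards are discounted by $\gamma<1$. The usual truncation applies.

**Corollary 3.2 (Computing a NE, infinite horizon).** Under Assumption 1, one can compute a nonstationary Markov product policy that is an $\epsilon$-NE from every initial state. The success probability and running time are those of Theorem 3.3, with
$$H=\Big\lceil\frac1{1-\gamma}\log\frac4{\epsilon(1-\gamma)}\Big\rceil .$$

**Proof.** Compute an $\epsilon/2$-NE of the $H$-step game with rewards $\gamma^{h-1}r_k$, and extend it by any Markov product policy. Under every policy, the omitted steps contribute at most $\gamma^H/(1-\gamma)\le\epsilon/4$ in absolute value. Hence no deviation gains more than $\epsilon$. $\blacksquare$

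Requiring a stationary policy makes the problem PPAD-hard already for $\kappa=0$, $\gamma=\frac12$ and constant $\epsilon$ (Park et al., 2023, Theorem 1).

## 4 Conclusion and open problems

Joint control of the transitions destroys exact equilibrium collapse, but the correction it forces is bounded by the information carried by the next state. This gives an approximation scheme for all zero-sum polymatrix Markov games that is polynomial in the number of players.

**Open problems.**

- For fixed $m$, $H$ and $\epsilon$, can $S^{O(\log\log S)}$ be reduced to a polynomial?
- The factor $H^{12}/\epsilon^6$ in the exponent is large, and we have not optimized it. What are the correct powers?
- Can decentralized learners achieve a similar guarantee from trajectories alone?

## A Missing statements and proofs

### A.1 Proofs for Section 3.1

**Proof of Lemma 3.1.** Evaluate the identity $\sum_ig_i=0$ with $d_k$ in coordinate $k$, $d_j$ in coordinate $j$, and any actions elsewhere. The entries of $d_k$ sum to zero, as do those of $d_j$. So only the terms involving both coordinates survive. This proves (i), which in turn gives $c_{kj}=c_{jk}$.

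Each $d_k$ equals $\|d_k\|$ times a difference of two probability vectors. This gives the first inequality of (ii).

Let $o_{kj}(a)=\operatorname{osc}g_{kj}(a,\cdot)$. For fixed $a\in\mathcal A_k$, the summands of $g_k(a,\cdot)$ depend on different variables. Hence
$$\sum_{j\ne k}o_{kj}(a)=\operatorname{osc}g_k(a,\cdot)\le1 .$$
Only pairs $a\ne a'$ contribute to $c_{kj}$, so $c_{kj}\le\sum_ao_{kj}(a)$. Summing over $j$ completes (ii).

Finally, by (i) and $\|d_k\|\le1$,
$$\sum_{k\ne j}|g_{kj}(d_k,d_j)|=\sum_{k\ne j}|g_{jk}(d_j,d_k)|\le\sum_{a\in\mathcal A_j}|d_j(a)|\sum_{k\ne j}o_{jk}(a)\le2\|d_j\|.\qquad\blacksquare$$

**Proof of Lemma 3.2.** Draw $a\sim x$ and $s'\sim W(\cdot|a)$, and let $x_k(b)>0$. Since $\operatorname{osc}v_k\le1$, the quantity $|G^x_k(b)-f_k(x)|$ is at most the total variation distance between the law of $s'$ given $a_k=b$ and the law of $s'$. Pinsker's inequality, averaged over $b\sim x_k$, gives
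$$\operatorname{Var}_{x_k}G_k^x\le I(a_k;s')/2 .$$
The actions are independent, so $I(a_k;s')\le I(a_k;s'\mid a_1,\dots,a_{k-1})$. By the chain rule, these terms sum to $I(a;s')\le\kappa$.

For the second claim, keep only a maximizing and a minimizing action in the variance. This shows that $\operatorname{Var}_{x_k}G_k^x\ge\rho(\operatorname{osc}G_k^x)^2/2$ for $k\in U$. $\blacksquare$

### A.2 Proof of Theorem 3.2

**A sampling inequality.** The following tail bound is proportional to the variance. This will let us take a union bound over all players with a sample size independent of $n$.

**Lemma A.1.** Let $z$ be a product distribution on $\prod_{j\in C}\mathcal A_j$. Let $\phi$ be a function on this set with values in $[-2,2]$ and variance $\nu$ under $z$. Let $\hat z$ be the product of the empirical marginals of $T$ independent samples from $z$. For $\eta\in(0,1]$ and $\theta=\eta^2T/64$,
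$$\Pr\big[\phi(\hat z)-\phi(z)\ge\eta\big]\le\frac{\nu}{16(e^\theta-1)} .$$

**Proof.** Index the samples $a^t$ by $t\in\mathbb Z_T$. For each shift vector $i\in\mathbb Z_T^C$, the $T$ profiles $(a_j^{t+i_j})_{j\in C}$ are again independent samples from $z$. Let $Y_i$ be the average of $\phi-\phi(z)$ over them. Then $Y:=\phi(\hat z)-\phi(z)$ is the average of the $Y_i$ over all $i$.

Put $\lambda=\eta T/32$, so that $\lambda|\phi-\phi(z)|/T\le1$. Jensen's inequality and the bound $e^w\le1+w+w^2$ for $|w|\le1$ give
$$\mathbb E\,e^{\lambda Y}\le\mathbb E\,e^{\lambda Y_0}\le e^{\lambda^2\nu/T}=e^{\theta\nu/16}.$$

Let $\psi(w)=e^w-1-w$, which is nonnegative everywhere and increasing for $w\ge0$. Since $\mathbb EY=0$ and $\nu\le16$, convexity of the exponential gives
$$\mathbb E\,\psi(\lambda Y)\le e^{\theta\nu/16}-1\le\frac\nu{16}(e^\theta-1).$$
If $Y\ge\eta$, then
$$\psi(\lambda Y)\ge\psi(2\theta)=(e^\theta-1)^2+2\psi(\theta)\ge(e^\theta-1)^2 .$$
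Markov's inequality finishes the proof. $\blacksquare$

**Parameters.** Set $\eta=\epsilon/12$, $\rho=\eta/m$, and
$$N=\Big\lceil\frac{256(\kappa+1)m}{\eta^4}\Big\rceil,\qquad L=\Big\lceil\frac8\eta\log(20N)\Big\rceil,\qquad D=\Big\lceil\frac5\eta\log\frac{\kappa+1}{\eta^4}\Big\rceil,$$
$$B=LN\Big(1+\frac{4m}\eta\Big)^D,\qquad T=\Big\lceil\frac{64}{\eta^2}\log(11m^3B^2)\Big\rceil .$$
None of these depends on $n$, and
$$L+T=O\Big(\eta^{-3}\log\frac{\kappa+1}\eta\,\log\frac m\eta\Big).\tag{4}$$
Write $R_{k,b}(a)=u_k(b,a_{-k})-u_k(a)\in[-2,2]$ for the regret functions.

**The anchor.** Let $X_k=(1-\eta)\Delta(\mathcal A_k)+\eta\,\mathrm{unif}(\mathcal A_k)$. Replace each action $b$ in $g$ by the mixed strategy $(1-\eta)b+\eta\,\mathrm{unif}(\mathcal A_k)$. The result is again a zero-sum polymatrix game, so an exact NE of it can be computed in polynomial time (Cai et al., 2016). This gives a profile $q\in\prod_kX_k$, with all entries at least $\rho$, such that
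$$g_k(y,q_{-k})\le g_k(q)\qquad\text{for all }k\text{ and }y\in X_k.$$

For the analysis only, let $z,x,d$ be given by Lemma 3.3 for this $q$. Here $\beta=0$ and $g_k(d_k,q_{-k})\le0$. Therefore
$$\eta\|d_k\|\le G_k^x(d_k)+\sum_{j\ne k}g_{kj}(d_k,d_j),\qquad\sum_k\|d_k\|\le\frac\kappa{\eta^3}.\tag{5}$$
Every action is within total variation $\eta$ of $X_k$. By Lemma 3.3(a), the profile $x$ is thus a $5\eta$-NE of $u$.

**One trial of the algorithm.**

1. *Probe.* Draw $a^1,\dots,a^L$ independently from $q$, and put $p^t_k=(1-\eta)a^t_k+\eta q_k$. Estimate every $G_k^{p^t}(b)$ by sampling, so that with probability at least $19/20$ all errors are at most $\eta/100$. Let $C_0$ contain each player $k$ whose estimate of $G_k^{p^t}$ has oscillation above $\eta/10$ for some $t$.
2. *Grow.* For $i=0,\dots,D-1$, put
$$C_{i+1}=C_i\cup\Big\{k\notin C_i:\sum_{j\in C_i}c_{kj}>\eta/4\Big\}.$$
Let $C=C_D$.
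3. *Resample.* Draw $T$ further profiles independently from $q$, with empirical marginals $\hat z_k$. Output the profile $p$ with $p_k=(1-\eta)\hat z_k+\eta q_k$ for $k\in C$, and $p_k=q_k$ otherwise.

A trial takes time $\mathrm{poly}(n,m,1/\epsilon,\log(\kappa+2))$. We say that it *succeeds* if $p$ is a $10\eta$-NE.

We first analyze an *ideal trial*, in which the $L+T$ profiles are drawn from $z$ instead of $q$. Everything else is unchanged.

**The probes find the influential players.** Let $U=\{k:\operatorname{osc}G_k^x>\eta/4\}$. All entries of $x$ are at least $\rho$, so Lemma 3.2 gives $|U|\le16\kappa/(\eta^2\rho)\le N$.

In the ideal trial, the strategies $p^t_j$ are independent and have means $x_j$. By multilinearity, $\mathbb E\,G_k^{p^t}=G_k^x$. Oscillation is a convex function, and $\operatorname{osc}G_k^{p^t}\le1$. So for $k\in U$,
$$\frac\eta4<\mathbb E\operatorname{osc}G_k^{p^t}\le\frac\eta8+\Pr\Big[\operatorname{osc}G_k^{p^t}>\frac\eta8\Big].$$
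Hence every $k\in U$ has oscillation above $\eta/8$ in some probe, except with probability at most $Ne^{-\eta L/8}\le1/20$.

Accurate estimates change each oscillation by at most $\eta/50$. In that case a probe selects every player with oscillation above $\eta/8$, and only players with oscillation above $\eta/16$. The entries of $p^t$ are at least $\eta\rho$. By Lemma 3.2, each probe therefore selects at most $256\kappa/(\eta^3\rho)\le N$ players.

So with probability at least $18/20$,
$$U\subseteq C_0,\qquad|C_0|\le LN.\tag{6}$$
Condition on an outcome of step 1 that satisfies (6).

**The remaining players barely move.** By Lemma 3.1(ii), $\frac\eta4|C_{i+1}\setminus C_i|\le m|C_i|$. Hence $|C|\le B$.

Let $\mu_i=\sum_{k\notin C_i}\|d_k\|$, and sum the first inequality of (5) over $k\notin C_{i+1}$. The left side is $\eta\mu_{i+1}$. The right side has four parts.

- The terms $G_k^x(d_k)$ total at most $\frac\eta4\mu_{i+1}$, because these players lie outside $U$.
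- The terms with $j\notin C_{i+1}$ cancel, by Lemma 3.1(i).
- The terms with $j\in C_i$ total at most $\frac\eta4\mu_{i+1}$, by Lemma 3.1(ii) and the definition of $C_{i+1}$.
- The terms with $j\in C_{i+1}\setminus C_i$ total at most $2(\mu_i-\mu_{i+1})$, by Lemma 3.1(iii).

Thus $\frac\eta2\mu_{i+1}\le2(\mu_i-\mu_{i+1})$, which gives
$$\mu_{i+1}\le\frac{\mu_i}{1+\eta/4}\le e^{-\eta/5}\mu_i .$$
Since $\mu_0\le\kappa/\eta^3$, the choice of $D$ ensures $\mu_D\le\eta$.

Let $x'$ agree with $x$ on $C$ and with $q$ elsewhere. As product distributions, $x$ and $x'$ are within total variation $\mu_D\le\eta$. Since $\operatorname{osc}R_{k,b}\le4$,
$$R_{k,b}(x')\le5\eta+4\eta=9\eta\qquad\text{for all }k,b.\tag{7}$$

**Resampling preserves all incentives.** For $a\in\prod_{j\in C}\mathcal A_j$, define a profile $y(a)$ by $y_j(a)=(1-\eta)a_j+\eta q_j$ for $j\in C$, and $y_j(a)=q_j$ otherwise. Put $\phi_{k,b}(a)=R_{k,b}(y(a))$. By multilinearity,
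$$\phi_{k,b}(z_C)=R_{k,b}(x'),\qquad\phi_{k,b}(\hat z_C)=R_{k,b}(p).$$

For $k\in C$, the variance of $\phi_{k,b}$ under $z_C$ is at most 4. For $k\notin C$,
$$\phi_{k,b}(a)=g_k(b-q_k,q_{-k})+\sum_{j\in C}g_{kj}\big(b-q_k,\,y_j(a)-q_j\big)+G_k^{y(a)}(b-q_k).$$
The first term does not depend on $a$. Hence
$$\operatorname{Var}\phi_{k,b}\le2\Big(\sum_{j\in C}c_{kj}\Big)^2+2\,\mathbb E_{a\sim z_C}\big(\operatorname{osc}G_k^{y(a)}\big)^2 .$$

Now sum over $k\notin C$. By Lemma 3.1(ii), the first terms total at most $2(mB)^2$. The players outside $C$ use $q_k$, whose entries are at least $\rho$. So by Lemma 3.2, the second terms total at most $2\kappa/\rho\le2B$. Altogether,
$$\sum_{k,b}\operatorname{Var}\phi_{k,b}\le m\,(4B+2m^2B^2+2B)\le8m^3B^2 .$$

The choice of $T$ gives $e^\theta-1\ge10m^3B^2$ in Lemma A.1. By a union bound, $R_{k,b}(p)\le R_{k,b}(x')+\eta$ for all $k,b$, except with probability at most $1/20$. Together with (6) and (7), this shows that the ideal trial succeeds with probability at least $17/20$.

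**From the ideal trial to the real one.** For an action $b$ with $z_k(b)>q_k(b)$,
$$z_k(b)\log\frac{z_k(b)}{q_k(b)}=\big(z_k(b)-q_k(b)\big)\log\frac{z_k(b)}{q_k(b)}+q_k(b)\log\frac{z_k(b)}{q_k(b)}\le\big(z_k(b)-q_k(b)\big)\log\frac e\rho .$$
The other terms of $\mathrm{KL}(z_k\,\Vert\, q_k)$ are nonpositive. Also $\|z_k-q_k\|=\|d_k\|/(1-\eta)\le2\|d_k\|$. By (5), the relative entropy of the ideal draws with respect to the real draws is at most
$$K:=(L+T)\,\frac{2\kappa}{\eta^3}\log\frac e\rho .$$

Given the draws, the two trials are the same randomized procedure. Let $\omega$ be the real success probability, and let $\omega'\ge\frac12$ be the ideal one. The data-processing inequality gives
$$K\ge\omega'\log\frac{\omega'}\omega+(1-\omega')\log\frac{1-\omega'}{1-\omega}\ge\frac12\log\frac1\omega-\log2 .$$
Hence $\omega\ge e^{-2K}/4$.

**Repetition and testing.** Run $J=\lceil4e^{2K}\log(2/\delta)\rceil$ independent real trials. With probability at least $1-\delta/2$, one of them succeeds.

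Estimate each regret of each output from $O(\eta^{-2}\log(nmJ/\delta))$ samples. With probability at least $1-\delta/2$, all these estimates are within $\eta$ of the truth. Return any output whose estimated regrets are all at most $11\eta$.

When both events hold, a successful output passes this test, and every output that passes is a $12\eta$-NE, that is, an $\epsilon$-NE. Finally, (4) gives
$$K=O\Big(\frac\kappa{\epsilon^6}\,\log\frac{\kappa+2}\epsilon\,\log^2\frac m\epsilon\Big),$$
which proves the stated running time. $\blacksquare$
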